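# Learning to Act Safely under Chance Constraints: How Limited Can Exposure Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castellano, Min, Bazerque and Mallada showed that unsafe actions can be detected in finite expected time, and with finite expected exposure, in two settings: bandits with a positive damage tolerance, and Markov Decision Processes (MDPs) with almost sure constraints. This paper determines what is possible for MDPs with a positive tolerance. We call a state-action pair unsafe if every policy started from it incurs damage with probability above $\mu\in(0,1)$. We consider finite MDPs, a generative model, and learners whose guarantees hold for every transition kernel.

We first prove that a learner with finite exposure and almost sure detection can conserve the maximal probabilistic controlled invariant set, and nothing more. We then find the cost of conserving more while keeping the expected detection time finite. If all pairs of risk at most $\mu-\varepsilon$ must be conserved, where $0<\varepsilon<\mu$, the optimal growth of expected exposure on the hardest MDPs is the $k$-fold iterated logarithm of time, with $k=\lfloor\log(\mu-\varepsilon)/\log\mu\rfloor$. Under a Lai–Robbins type consistency condition, we also obtain the optimal leading constant for each MDP.

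**Index Terms:** Safe learning, Markov processes, chance constraints, sequential testing, lower bounds.

## I. Introduction

An agent without a model has to try an unsafe action before it can know that the action is unsafe. It is then natural to ask whether such trials ever come to an end. Castellano, Min, Bazerque and Mallada [1] call their number the *exposure*, and show that it can be finite in expectation.

They do so in two settings. In a bandit, an arm is unsafe if its probability of damage exceeds a tolerance $\mu$. One-sided tests discard every unsafe arm in finite expected time, and keep an expected fraction $1-\alpha$ of the arms whose damage probability is at most $\mu-\varepsilon$. In an MDP, where damage may be delayed, they obtain finite detection time and exposure for $\mu=0$, and for damage budgets that reduce to that case.

The common generalization is an MDP with $\mu>0$. Here a safe action may lead, with moderate probability, to an unsafe one. Whether the first action is safe then depends on *how* unsafe the second is. A learner that stops sampling the second action can never become certain about the first, and must give it up too. The same reasoning then applies one step further back. We call this process *erosion*, and show that it governs the trade-off between conservation, exposure and detection time.

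### A. Contributions

All results concern finite MDPs with a generative model, and learners that must work for every kernel on the given state and action spaces. Let $K_1$ be the set of safe pairs, and let $K_1\supseteq K_2\supseteq\dots\supseteq K_\infty$ be its successive erosions.

First, we characterize finite exposure (Theorem 1). A learner whose exposure and detection time are almost surely finite must discard everything outside $K_\infty$, and $K_\infty$ can be conserved. The discarded pairs may have risk exponentially small in the number of states.

Second, we price the intermediate sets, for learners with finite expected detection time. Write $\ell_k$ for the $k$-fold iterated logarithm. Conserving a subset $K\subseteq K_k$ with probability $1-\alpha$ costs expected exposure $(1-\alpha)\,c_k\,\ell_k(t)$ to leading order. The constant $c_k$ is the value of an allocation problem, and vanishes exactly when $K\subseteq K_{k+1}$. The lower bound (Theorem 2) assumes a consistency condition when $k\ge2$. The upper bound (Theorem 3) approaches it arbitrarily closely, provided $K$ is specified by closed conditions on the kernel.

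Third, we translate these results into the slack parameter of [1] (Theorem 4). The optimal worst-case growth rate changes at every power of $\mu$:

| Risk level $\mu-\varepsilon$ to be conserved | Expected exposure after $t$ rounds |
|---|---|
| in $(\mu^2,\mu)$ | $\log t$ |
| in $(\mu^3,\mu^2]$ | $\log\log t$ |
| in $(\mu^{k+1},\mu^k]$, $k\geq 2$ | $\ell_k(t)$ |
| $0$ | bounded |

Thus the bandit guarantee of [1] extends to all finite MDPs only at the extreme slack $\varepsilon=\mu$.

### B. Related work

**Finite exposure** was studied in [1] and its precursor [2], which are the closest works to ours. The paper [3] learns damage budgets, again under probability one constraints. Positive tolerances appear in [4], which bounds the total number of samples needed to solve a chance-constrained MDP at fixed confidence, and in [5], which bounds regret and violations under step-wise cost thresholds. In safe bandits, logarithmically many unsafe pulls arise when low regret is also required [6]. Our lower bounds involve no rewards. We are not aware of published work that determines which pairs can be conserved at a given exposure under a chance constraint.

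**Probabilistic controlled invariant sets** are studied by Gao, Johansson and Xie [7], who compute them for a known model by iterating backward reachable sets. Our erosion is a state-action version of their iteration. What we add is its statistical meaning, both for the limit and for each iterate.

**Sequential analysis** supplies our tools. The first step of Theorem 2 is the change of measure of Lai and Robbins [8], and $c_1$ is a program of the Graves–Lai type [9]. The contrast between bounded and logarithmic regret in structured bandits is studied in [10]. We use confidence sequences and tests of power one as in [11]. Algorithm 2 borrows the pattern of estimating, following an allocation and falling back from [12]. Sample sizes that grow as a tower also appear in learning with few adaptive rounds [13].

### C. Outline of the paper

Section II formulates the problem and defines erosion. Section III treats finite exposure, and Section IV unbounded exposure. Section V works out an example and derives the table above. The two longer proofs are in the Appendix.

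## II. Chance-Constrained Safety Assessment

### A. Problem formulation

Fix finite sets $\mathcal S$ and $\mathcal A$, let $\mathcal X=\mathcal S\times\mathcal A$, and fix $\mu\in(0,1)$. An MDP is a kernel $p=(p_y)_{y\in\mathcal X}$. Its *row* $p_y$ is the law of the next state and the damage indicator $(s',d)\in\mathcal S\times\{0,1\}$. We write $\|\cdot\|$ for the largest absolute entry. Logarithms are natural, and for $t\ge1$

$$\ell_0(t)=t,\qquad \ell_k(t)=\max\{1,\log\ell_{k-1}(t)\}.$$

**Definition 1 (Risk).** For $F\subseteq\mathcal X$, let

$$q^p_F(x)=\inf_\pi\ \mathbb P_\pi\big(\exists\, i\ge0:\ (S_i,A_i)\in F\ \text{ or }\ D_{i+1}=1\ \big|\ (S_0,A_0)=x\big).$$

The *risk* of $x$ is $q^p(x)=q^p_\emptyset(x)$. The pair $x$ is *unsafe* if $q^p(x)>\mu$. The set of *$\nu$-safe* pairs is $\mathcal K^\nu(p)=\{x:q^p(x)\le\nu\}$.

In each round, a possibly randomized *learner* either stays idle or picks a pair $y$ and receives an independent sample from $p_y$. It maintains candidate safe sets $\mathcal X=\mathcal C_0\supseteq\mathcal C_1\supseteq\cdots$, with intersection $\mathcal C_\infty$. It may sample pairs that it has discarded. Let $N_F(t)$ be the number of samples taken from $F$ in the first $t$ rounds.

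**Definition 2 (Exposure and detection time).** The *exposure* $E_t$ is the number of samples taken from unsafe pairs in the first $t$ rounds. The *detection time* $T$ is the first $t$ at which $\mathcal C_t$ contains no unsafe pair. A learner is *prompt* if $\mathbb E_p[T]<\infty$ for every $p$.

Idling is only a convenience. While candidates remain, spending the idle rounds on them adds at most $T$ to the exposure.

**Definition 3 (Conservation).** A *target* is a map $p\mapsto\mathcal K(p)\subseteq\mathcal X$ such that $\{p:x\in\mathcal K(p)\}$ is closed for each $x$. Given $\alpha\in(0,1)$, a learner *conserves* $\mathcal K$ if $\mathbb P_p(\mathcal K(p)\subseteq\mathcal C_\infty)\ge1-\alpha$ for every $p$.

The final conservation ratio of [1] is $|\mathcal C_\infty\cap\mathcal K^\nu|/|\mathcal K^\nu|$, with $\nu=\mu-\varepsilon$. Conserving $\mathcal K^\nu$ makes its expectation at least $1-\alpha$ whenever $\mathcal K^\nu\neq\emptyset$.

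### B. Erosion of the safe set

**Definition 4 (Erosion).** Let $\Phi_p(F)=\{x:q^p_F(x)>\mu\}$. Define

$$U_0=\emptyset,\qquad U_{j+1}=\Phi_p(U_j),\qquad K_j=\mathcal X\setminus U_j,\qquad K_\infty=\bigcap_jK_j .$$

We write $U_j(p)$ and $K_j(p)$ when the kernel needs to be specified.

Thus $U_1$ is the unsafe set, and $K_{j+1}$ consists of the pairs that remain safe when leaving $K_j$ counts as damage. The limit $K_\infty$ is the largest set from each of whose pairs some policy avoids damage and stays in the set forever with probability at least $1-\mu$. This is the maximal probabilistic controlled invariant set [7], stated for pairs.

**Lemma 1.** *For every $p$ the following hold.*

*(a) $q^p_F$ is nondecreasing in $F$, equals $1$ on $F$, and does not depend on the rows in $F$. Hence $\Phi_p$ is monotone and $F\subseteq\Phi_p(F)$.*

*(b) $q^p_F(x)$ is lower semicontinuous in $p$. Hence there is $r=r(p)>0$ such that, for all $F$, we have $\Phi_{p'}(F)\supseteq\Phi_p(F)$ whenever $\|p'-p\|\le r$.*

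*(c) If $F\subseteq F'\subseteq\{x:q^p_F(x)\ge\mu\}$, then $q^p_{F'}\le q^p_F/\mu$.*

*Proof.* Part (a) is immediate from the definition. Let $(B_Fv)(x)=1$ for $x\in F$, and otherwise

$$(B_Fv)(x)=\sum_{s',d}p_x(s',d)\Big[d+(1-d)\min_av(s',a)\Big].$$

The iterates $B_F^h0$ are the optimal $h$-step failure probabilities. They increase to a fixed point $v\le q_F^p$. By induction on $h$, a stationary policy that is greedy for $v$ fails within $h$ steps with probability at most $v$. So $q^p_F=v$, and this policy is optimal.

In particular $q^p_F$ is a supremum of continuous functions of $p$. This gives (b), as there are finitely many $F$ and $x$.

For (c), the function $u=\min\{1,q^p_F/\mu\}$ equals $1$ on $F'$ and satisfies $B_{F'}u\le u$. It therefore dominates every $B_{F'}^h0$. ∎

By (b), each of $\mathcal K^\nu$, $K_j$ and $K_\infty$ is a target. By (c), $q^p_{U_{k-1}}\le q^p/\mu^{k-1}$, so

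$$\mathcal K^{\nu}\subseteq K_k\ \text{ for }\nu\le\mu^k,\qquad \mathcal K^0\subseteq K_\infty. \tag{1}$$

**Remark 1.** Erosion is invisible in both settings of [1]. A bandit is an MDP in which every arm leads to a harmless absorbing state, so $K_1=K_\infty$. The same equality holds for $\mu=0$, because a policy of zero risk never visits a pair of positive risk.

## III. Finite Exposure

Our lower bounds rest on one observation: finitely many samples from a set $F$ cannot exclude that its pairs cause damage almost every time.

For $\eta\in(0,1)$, let $p^F$ be obtained from $p$ by replacing each row $y\in F$ with $\eta p_y+(1-\eta)\delta_\dagger$. Here $\delta_\dagger$ is a point mass on a fixed outcome with $d=1$. Note that $p^\emptyset=p$.

**Lemma 2.** *For every $p$ there is $\eta\in(0,1)$ such that the following hold for every learner.*

*(a) Every pair in $\Phi_p(F)$ is unsafe in $p^F$.*

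*(b) If $F\subseteq F'$ and $H$ is determined by the first $t$ rounds, then $\mathbb P_{p^{F'}}(H)\ge\mathbb E_{p^F}\big[\mathbf 1_H\,\eta^{N_{F'}(t)}\big]$.*

*(c) If $N_F(\infty)<\infty$ almost surely under $p$, then every event that is almost sure under $p^F$ is almost sure under $p$.*

*Proof.* (a) Under any policy, the two MDPs agree until the first damage or the first visit to $F$. In $p^F$ such a visit causes damage with probability at least $1-\eta$. So $q^{p^F}\ge(1-\eta)q^p_F$, and one small $\eta$ works for all $F$.

(b) We have $p^{F'}_y\ge\eta\,p^F_y$ on $F'$, and the other rows are equal. Multiply along each history.

(c) Simulate $p^F$ from $p$ by tossing an independent coin for each sample from $F$. The coin leaves the sample intact with probability $\eta$. If the first $m$ coins do so and the run under $p$ has $N_F(\infty)\le m$, the two runs coincide forever. Hence $\mathbb P_{p^F}(H)\ge\eta^m\,\mathbb P_p(H,\,N_F(\infty)\le m)$ for every event $H$. Take $H$ null under $p^F$ and let $m\to\infty$. ∎

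From now on $\eta$ is as in Lemma 2, and $\lambda=\log(1/\eta)$.

For the algorithms, give each pair an infinite stream of independent samples. Let $\hat p_{y,n}$ be the empirical law of the first $n$ samples of $y$. Define

$$\varrho_n=\sqrt{\frac{\sqrt n+\log(8|\mathcal S||\mathcal X|/\alpha)}{2n}},\qquad \mathcal P_n=\{\tilde p:\|\tilde p_y-\hat p_{y,n}\|\le\varrho_n\ \ \forall y\},$$

$$\hat\Phi_n(F)=\bigcap_{\tilde p\in\mathcal P_n}\Phi_{\tilde p}(F).$$

By Lemma 1(a), evaluating $\hat\Phi_n(F)$ requires *no samples from $F$*.

Hoeffding's inequality gives $\mathbb P_p(p\notin\mathcal P_n)\le\frac\alpha2e^{-\sqrt n}$, and $\sum_{n\ge1}e^{-\sqrt n}\le2$. Thus, with probability at least $1-\alpha$,

$$p\in\mathcal P_n\quad\text{and}\quad\hat\Phi_n(F)\subseteq\Phi_p(F)\qquad\text{for all }n,F. \tag{2}$$

Let $\sigma$ be the last $n$ at which $\mathcal P_n$ contains a kernel farther than $r(p)$ from $p$, or $0$ if there is none. Since $\varrho_n\to0$, Hoeffding's inequality and Lemma 1 give constants $C,\kappa>0$, depending on $p$, such that

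$$\mathbb P_p(\sigma\ge n)\le Ce^{-\kappa n},\qquad\hat\Phi_n(F)\supseteq\Phi_p(F)\supseteq U_1\quad\text{for all }n>\sigma\text{ and all }F. \tag{3}$$

> **Algorithm 1: Eroding Inspector**
>
> Start with $F=\emptyset$. For $n=1,2,\dots$:
> 1. Draw the $n$-th sample of every pair outside $F$.
> 2. Set $F\leftarrow\hat\Phi_n(F)$ and discard the pairs in $F$.

**Theorem 1 (Finite exposure).**

*(i) If a learner has $T<\infty$ and $E_\infty<\infty$ almost surely in every MDP, then $\mathcal C_\infty\subseteq K_\infty$ almost surely in every MDP.*

*(ii) Algorithm 1 conserves $K_\infty$. In every MDP it satisfies $E_\infty\le T$, and $T$ has an exponential tail.*

*Proof.* (i) Fix $p$. We show by induction that, almost surely, the pairs of $U_j$ are discarded and sampled finitely often. This is trivial for $j=0$. Suppose it holds for $j$. The pairs of $U_{j+1}$ are unsafe in $p^{U_j}$, so there they are almost surely discarded and sampled finitely often. Lemma 2(c) transfers this to $p$.

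(ii) On the event (2), the set $F$ stays inside the fixed point $\mathcal X\setminus K_\infty$. By (3), $T\le|\mathcal X|(\sigma+1)$. Discarded pairs are never sampled, so $E_\infty\le T$. ∎

**Remark 2.** The algorithms of [1] never return to a discarded action. Any prompt learner with this property falls under part (i). To conserve more than $K_\infty$, a prompt learner must sometimes sample pairs that it has already discarded.

## IV. Unbounded Exposure

### A. A finite-time trade-off

We begin with an inequality that holds for every learner at every time. It relates conservation, exposure and detection, and shows where the iterated logarithm comes from. Write $\exp^{(k)}$ for the $k$-fold exponential.

**Proposition 1.** *Let $k\ge1$ and $x\in U_{k+1}(p)$, and put $p^j=p^{U_j}$. For any learner and any $t$, let $\beta=\mathbb P_p(x\in\mathcal C_t)$ and $B=\max_{0\le j<k}\mathbb E_{p^j}[E_t]$. If $\beta>0$, then*

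$$\mathbb P_{p^k}(T>t)\ \ge\ \frac1{\exp^{(k)}\!\big(2(1+\lambda B)/\beta\big)}.$$

*Proof.* Let $H=\{x\in\mathcal C_t\}$ and $z_j=1/\mathbb P_{p^j}(H)$. The pairs of $U_{j+1}$ are unsafe in $p^j$, so $\mathbb E_{p^j}[N_{U_{j+1}}(t)\mid H]\le Bz_j$ for $j<k$. Lemma 2(b) and Jensen's inequality give $z_{j+1}\le z_je^{\lambda Bz_j}$.

With $w_j=2(1+\lambda B)z_j$, it follows that $w_{j+1}\le w_je^{w_j/2}\le e^{w_j}$. Finally $x$ is unsafe in $p^k$, so $\mathbb P_{p^k}(T>t)\ge1/z_k\ge1/w_k$. ∎

**Remark 3.** Suppose $x$ is kept forever with positive probability. For a prompt learner the left side is $O(1/t)$, which forces $B=\Omega(\ell_k(t))$. If $T$ has exponential tails, as in the sample-complexity corollaries of [1], then $B=\Omega(\ell_{k-1}(t))$. For $k=1$ this is linear exposure.

### B. The optimal constant

Samples from safe pairs add no exposure, so their rows can be treated as known. The learner must decide how to divide its samples among the unsafe pairs.

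**Definition 5 (Protection).** Let $V\subseteq\mathcal X$. An allocation $\omega\in(0,\infty)^V$, of cost $|\omega|=\sum_y\omega_y$, *protects* $W\subseteq\mathcal X$ in $p$ if no pair of $W$ is unsafe in any kernel $p'$ satisfying

$$p'_y=p_y\ \ (y\notin V),\qquad\sum_{y\in V}\omega_y\,\mathrm{KL}(p_y\|p'_y)<1. \tag{4}$$

For $K\subseteq\mathcal X$ and $k\ge1$, with $\inf\emptyset=\infty$, let

$$c_k(p,K)=\inf\big\{|\omega|:\ \omega\in(0,\infty)^{U_1}\text{ protects in }p\text{ some }W\text{ with }\Phi_p^{k-1}(\mathcal X\setminus W)\cap K=\emptyset\big\}.$$

In words, one pays to certify a set $W$ so large that $K$ survives $k-1$ further erosions of it. Clearly $c_k(p,K)$ is nondecreasing in $K$.

**Lemma 3.** *(a) $c_k(p,K)=0$ if and only if $K\subseteq K_{k+1}$. Also, $c_k(p,K)=\infty$ if $K\not\subseteq K_k$.*

*(b) $c_k(p,K_k)<\infty$ if no pair has risk exactly $\mu$.*

*(c) If $\nu<\mu$ and $\nu\le\mu^k$, then $c_k(p,\mathcal K^\nu(p))<\infty$ for every $p$.*

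*Proof.* (a) If $p'$ agrees with $p$ outside $U_1$, then $q^{p'}\le q^{p'}_{U_1}=q^p_{U_1}$. So every allocation protects $K_2$, and $c_k=0$ when $K\subseteq K_{k+1}$.

Conversely, $p^{U_1}$ makes $U_2$ unsafe, and $\mathrm{KL}(p_y\|p_y^{U_1})\le\lambda$. An allocation of cost below $1/\lambda$ therefore protects only subsets $W$ of $K_2$. For these, $\Phi_p^{k-1}(\mathcal X\setminus W)\supseteq U_{k+1}$. So $c_k\ge1/\lambda$ when $K\not\subseteq K_{k+1}$. Taking $p'=p$ shows that every protected set lies in $K_1$, which gives the last claim.

For (b) and (c), we first show that some allocation protects $W=\{x:q^p(x)<\mu\}$. Fix an optimal stationary policy for $p$ and stop its chain at the first damage. The pairs of $U_1$ are transient, so from any start the expected number of visits to them is at most some $J<\infty$. If the rows in $U_1$ change by at most $\gamma$ in total variation, a step-by-step coupling gives $q^{p'}\le q^p+J\gamma$. By Pinsker's inequality, (4) makes $\gamma$ arbitrarily small when all $\omega_y$ are large. So $W$ is protected.

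In case (b), $W=K_1$ and we are done. In case (c), put $F_j=\Phi_p^{j-1}(\mathcal X\setminus W)$. Lemma 1(c) gives $q^p_{F_j}\le q^p/\mu^j$. For $k\ge2$, a $\nu$-safe pair thus has $q^p_{F_{k-1}}\le\mu$ and lies outside $F_k$. For $k=1$ it lies in $W$, since $\nu<\mu$. ∎

**Theorem 2 (Lower bound).** *Let $k\ge1$ and let the learner be prompt. If $k\ge2$, assume also the consistency condition*

$$\mathbb E_p[E_t]=o\big(\ell_{k-1}(t)^\gamma\big)\qquad\text{for all }\gamma>0\text{ and all }p. \tag{5}$$

*Then for every $p$,*

$$\liminf_{t\to\infty}\frac{\mathbb E_p[E_t]}{\ell_k(t)}\ \ge\ \mathbb E_p\big[c_k(p,\mathcal C_\infty)\big].$$

*If the learner conserves a target $\mathcal K$, the right side is at least $(1-\alpha)\,c_k(p,\mathcal K(p))$.*

*Proof.* See Appendix A. ∎

Condition (5) plays the role of uniform goodness in [8]. It holds for any learner whose expected exposure is bounded by a power of $\ell_k(t)$ in every MDP. In particular, by Lemma 3(a), a prompt learner with expected exposure $o(\ell_k(t))$ in every MDP keeps nothing outside $K_{k+1}$.

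### C. An optimal learner

The learner performs audits $m=1,2,\dots$. Audit $m$ starts at round $\lceil e^m\rceil$, or when the previous audit ends if that is later. The learner is idle between audits. To *read* $n$ samples of a pair means to draw as many new ones as are needed to know the first $n$ of its stream.

Each audit climbs a ladder of $k$ rungs, with nearly exponentially growing sample sizes. A pair is sampled on a rung only if it survived the rung below. An unsafe pair survives a rung with exponentially small probability, which pays for the next rung. Only the bottom rung contributes to the leading order of the exposure, so the learner optimizes its allocation there.

Fix a target $\mathcal K$ and a grid size $\xi\in(0,1]$. A *plan* on $V\subseteq\mathcal X$ is a pair $(\omega,W)$ with $\omega\in\{\xi,2\xi,\dots\}^V$ and $W\subseteq\mathcal X$. For each $V$, fix a listing of the plans in order of nondecreasing cost. Write $\omega+\xi$ for the allocation with entries $\omega_y+\xi$.

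> **Algorithm 2: Ladder Inspector, audit $m$**
>
> Set $b=\lceil\ell_{k-1}(m)\rceil$, $n_0=\lceil\sqrt b\,\rceil$, and $n_j=b\lceil\ell_{k-j}(m)\rceil$ for $1\le j\le k$. Thus $n_1=b^2$ and $n_k=bm$.
>
> 1. *Pilot.* Read $n_0$ samples of every pair. Set $V=\hat\Phi_{n_0}(\emptyset)$ and $\hat K=\bigcup_{\tilde p\in\mathcal P_{n_0}}\mathcal K(\tilde p)$.
> 2. *Plan.* Call a plan on $V$ *valid for $\tilde p$* if $\omega$ protects $W$ in $\tilde p$ and $\Phi_{\tilde p}^{k-1}(\mathcal X\setminus W)\cap\hat K=\emptyset$. Take the first plan of cost at most $b$ that is valid for some $\tilde p\in\mathcal P_{n_0}$. If there is none, go to step 5.
> 3. *Test.* Read $M_y=\lceil(\omega_y+\xi)(b+\sqrt b)\rceil$ samples of each $y\in V$, and $n_1$ samples of every other pair. The test passes if $\omega+\xi$ protects $W$ in some $\tilde p$ with $\tilde p_y=\hat p_{y,M_y}$ on $V$ and $\|\tilde p_y-\hat p_{y,n_1}\|\le\varrho_{n_1}$ outside $V$. If it fails, go to step 5.
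> 4. *Ladder.* Set $F_1=\mathcal X\setminus W$ and $F_j=\hat\Phi_{n_j}(F_{j-1})$ for $j=2,\dots,k$. If $F_k\cap\hat K=\emptyset$, discard $F_k$ and end the audit.
> 5. *Fallback.* Set $F_0=\emptyset$ and $F_j=\hat\Phi_{n_j}(F_{j-1})$ for $j=1,\dots,k$. Discard $F_k$.
>
> In steps 4 and 5, rung $j$ reads $n_j$ samples of the pairs outside $F_{j-1}$ only.

**Theorem 3 (Upper bound).** *Let $k\ge1$, $\alpha\in(0,1)$ and $\zeta>0$. Let $\mathcal K$ be a target with $\mathcal K(p)\subseteq K_k(p)$ for all $p$. There is a prompt learner that conserves $\mathcal K$ and, for every $p$, satisfies $\mathbb E_p[E_t]=O(\ell_k(t)^2)$ and*

$$\limsup_{t\to\infty}\frac{\mathbb E_p[E_t]}{\ell_k(t)}\ \le\ (1-\alpha+\zeta)\big(c_k(p,\mathcal K(p))+\zeta\big).$$

*Proof.* See Appendix B. ∎

This learner satisfies (5), so the constant $(1-\alpha)c_k$ of Theorem 2 cannot be improved. It needs no lower bound on transition probabilities and no bound on the delay before damage. We make no claim about its computational cost.

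## V. An Example and the Role of the Slack

Consider a corridor with one action, states $1,\dots,n$, and a harmless absorbing state $g$. From a state $i\ge2$ the agent slips to $i-1$ with probability $\theta$, and otherwise moves to $g$. From state $1$ it moves to $g$, incurring damage with probability $\theta$. Assume $\mu<\theta<\sqrt\mu$.

State $i$ has risk $\theta^i$, so only state $1$ is unsafe. Each erosion removes exactly one more state:

$$U_j=\{1,\dots,j\}\quad(j\le n),\qquad K_\infty=\{g\}.$$

By Theorem 1, a learner with finite exposure and almost sure detection must discard the whole corridor, including a state of risk $\theta^n$.

We now compute $c_k(p,K_k)$ for $k<n$. If $\mathcal X\setminus W$ contains $g$ or a state $i\ge2$, then $k-1$ erosions reach $K_k$. So we must protect $W=K_1$.

Suppose the row of state $1$ is changed, and let $u$ be the new probability of *not* moving to $g$ without damage. No other state becomes unsafe unless $u>\mu/\theta$. In that case the divergence is at least the Bernoulli divergence $\mathrm{kl}(\theta,\mu/\theta)$, by data processing. Raising the damage probability to just above $\mu/\theta$ makes state $2$ unsafe and approaches this value. Hence

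$$c_k(p,K_k)=\frac1{\mathrm{kl}(\theta,\mu/\theta)},\qquad1\le k<n.$$

For $\mu=0.1$ and $\theta=0.2$ this is about $5.19$. Up to the factor $1-\alpha$, keeping all safe states costs $5.19\log t$. Giving up state $2$ lowers this to $5.19\log\log t$. Giving up state $3$ as well lowers it to $5.19\log\log\log t$.

As $\theta$ decreases to $\mu$, the corridor shows that the threshold $\mu^k$ in (1) is sharp. This yields our last result.

**Theorem 4 (Exposure as a function of the slack).** *Let $0<\varepsilon<\mu<1$ and $\alpha\in(0,1)$. Put $\nu=\mu-\varepsilon$ and $k=\lfloor\log\nu/\log\mu\rfloor$, so that $k\geq1$ and $\mu^{k+1}<\nu\le\mu^k$.*

*(i) On any finite $\mathcal S$ and $\mathcal A$, some prompt learner conserves $\mathcal K^\nu$ and has $\mathbb E_p[E_t]=O(\ell_k(t))$ for every $p$. The implied constant depends on $p$.*

*(ii) There is a finite state space, with one action, on which the following holds. If a prompt learner has expected final conservation ratio at least $1-\alpha$ whenever $\mathcal K^\nu\neq\emptyset$, then $\limsup_t\mathbb E_p[E_t]/\ell_k(t)>0$ for some $p$.*

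*Proof.* (i) Combine (1), Lemma 3(c) and Theorem 3.

(ii) Choose $\theta\in(\mu,\sqrt\mu)$ with $\theta^{k+1}\le\nu$. Take the corridor with $n=k+1$, and replace its last state by $N$ copies, where $1/(N+1)<1-\alpha$. Since $\theta^k>\nu$, the $\nu$-safe states are $g$ and these copies. The bound on the conservation ratio forces some copy $x$ to be kept forever with positive probability.

Now $x\in U_{k+1}$, and $\mathbb P_{p^k}(T>t)\le\mathbb E_{p^k}[T]/t$. Proposition 1 gives $\max_{j<k}\mathbb E_{p^j}[E_t]=\Omega(\ell_k(t))$. One of these $k$ kernels attains the maximum infinitely often. ∎

For $\varepsilon=\mu$, (1) and Theorem 1(ii) give bounded expected exposure. This completes the table of Section I.

## VI. Conclusions

We determined how far learning with finite exposure extends to chance constraints in finite MDPs with a generative model. It reaches exactly the maximal probabilistic controlled invariant set. Beyond that set, each erosion the learner accepts removes one logarithmic level of exposure, and among consistent learners the optimal constant solves an allocation problem. The rates are asymptotic, with constants that depend on the MDP. Their optimal dependence on the number of states at finite times remains open.

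## Appendix

### A. Proof of Theorem 2

Fix $p$ and write $b=\ell_k(t)$. We claim that for every $K\subseteq\mathcal X$ and $0<c<c_k(p,K)$,

$$\mathbb P_p\big(K\subseteq\mathcal C_t,\ E_t\le cb\big)\to0. \tag{6}$$

This gives $\mathbb E_p[E_t\mathbf 1\{\mathcal C_\infty=K\}]\ge cb\,(\mathbb P_p(\mathcal C_\infty=K)-o(1))$. The theorem follows by summing over $K$ and letting each $c$ increase to $c_k(p,K)$.

If $E_t\le cb$, round the numbers $N_y(t)/b$, $y\in U_1$, up to a fine positive grid. The result is one of finitely many allocations of cost below $c_k(p,K)$. It thus suffices to fix one such $\omega$ and prove $\mathbb P_p(G,\ K\subseteq\mathcal C_t)\to0$, where

$$G=\{N_y(t)\le\omega_yb\ \text{ for all }y\in U_1\}.$$

Let $F_1$ be the set of pairs that are unsafe in some $p'$ satisfying (4) with $V=U_1$. Let $F_{j+1}=\Phi_p(F_j)$. The allocation $\omega$ protects $\mathcal X\setminus F_1$ and costs less than $c_k(p,K)$. So there is a pair $x^*\in F_k\cap K$.

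*1) The first layer.* For each $x\in F_1$, choose a kernel $p^{(x)}$ satisfying (4) in which $x$ is unsafe. Choose $\delta\in(0,\frac12)$ such that all the corresponding sums in (4) are below $1-2\delta$.

Fix $x\in F_1$. Let $L_y(n)$ be the log-likelihood ratio of $p_y$ to $p^{(x)}_y$ on the first $n$ samples of $y$. By the strong law of large numbers, almost surely under $p$,

$$\frac1b\max_{0\le n\le\omega_yb}L_y(n)\to\omega_y\,\mathrm{KL}(p_y\|p_y^{(x)}).$$

So on $G$, outside an event of vanishing probability, the log-likelihood ratio of the history is at most $(1-2\delta)b$. For any event $H$ determined by the first $t$ rounds,

$$\mathbb P_p(G\cap H)\le e^{(1-2\delta)b}\,\mathbb P_{p^{(x)}}(H)+o(1). \tag{7}$$

If $k=1$, take $x=x^*$ and $H=\{x^*\in\mathcal C_t\}$. Promptness gives $\mathbb P_{p^{(x)}}(H)=O(1/t)=O(e^{-b})$, and we are done.

Let $k\ge2$, and put $m_j=\ell_{k-j}(t)^{1-\delta}$ for $1\le j<k$. For large $t$, $m_1=e^{(1-\delta)b}$. Take $H=\{N_x(t)>m_1/|\mathcal X|\}$. Since $x$ is unsafe in $p^{(x)}$, Markov's inequality and (5) give $\mathbb P_{p^{(x)}}(H)=o(e^{\delta b})/m_1$. Summing (7) over $x\in F_1$ yields

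$$\mathbb P_p\big(G,\ N_{F_1}(t)>m_1\big)\to0. \tag{8}$$

*2) The remaining layers.* For $1\le j<k$ we have $m_j=o(\log\ell_{k-j-1}(t))$. By Lemma 2(b),

$$\mathbb P_p\big(H,\ N_{F_j}(t)\le m_j\big)\le e^{\lambda m_j}\,\mathbb P_{p^{F_j}}(H)=\ell_{k-j-1}(t)^{o(1)}\,\mathbb P_{p^{F_j}}(H). \tag{9}$$

The pairs of $F_{j+1}$ are unsafe in $p^{F_j}$, by Lemma 2(a). For $j\le k-2$, take $H=\{N_{F_{j+1}}(t)>m_{j+1}\}$. By Markov's inequality and (5),

$$\mathbb P_{p^{F_j}}(H)\le\ell_{k-j-1}(t)^{-(1-\delta)+o(1)},$$

so (9) tends to zero. Starting from (8), induction gives $\mathbb P_p(G,\ N_{F_{k-1}}(t)>m_{k-1})\to0$.

Finally take $j=k-1$ and $H=\{x^*\in\mathcal C_t\}$. The pair $x^*$ is unsafe in $p^{F_{k-1}}$, so by promptness (9) is at most $t^{-1+o(1)}$. Hence $\mathbb P_p(G,\ x^*\in\mathcal C_t)\to0$, which proves (6). ∎

### B. Proof of Theorem 3

We analyze Algorithm 2 and add an initial randomization at the end. Fix $p$. Constants may depend on $p$ and on the parameters of the algorithm.

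*1) Conservation.* On the event (2) we have $\hat K\supseteq\mathcal K(p)$, so step 4 discards no pair of $\mathcal K(p)$. In step 5, induction gives $F_j\subseteq U_j$, and $U_k$ is disjoint from $\mathcal K(p)$.

*2) Reliability of the test.* Steps 1–3 depend on $m$ only through $b$. Let $Q_b$ be the event that the test passes although $W$ contains an unsafe pair.

Suppose that $Q_b$ occurs with witness $\tilde p$, and that $b^2>\sigma$. The kernel equal to $p$ on $V$ and to $\tilde p$ outside $V$ is within $r(p)$ of $p$. By Lemma 1(b), it makes a pair of $W$ unsafe. Since $\omega+\xi$ protects $W$ in $\tilde p$, we must have $\sum_{y\in V}(\omega_y+\xi)\mathrm{KL}(\hat p_{y,M_y}\|p_y)\ge1$. Therefore

$$\sum_{y\in V}M_y\,\mathrm{KL}(\hat p_{y,M_y}\|p_y)\ge b+\sqrt b .$$

For fixed $V$ and fixed sample sizes, any given tuple of empirical laws with this property has probability at most $e^{-b-\sqrt b}$. This is the method of types [14, Ch. 11]: $M$ independent samples from $P$ have empirical law $\hat P$ with probability at most $e^{-M\,\mathrm{KL}(\hat P\|P)}$.

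Since $M_y\le5b^2$, there are only polynomially many choices of $V$, sample sizes and empirical laws. Together with (3), this gives

$$\mathbb P_p(Q_b)\le Cb^Ce^{-b-\sqrt b}+Ce^{-\kappa b^2},\qquad\text{so}\qquad\sum_bb\,e^b\,\mathbb P_p(Q_b)<\infty. \tag{10}$$

*3) Promptness.* The first $m$ audits read at most $5m^2$ samples of each pair. So audit $m$ ends by round $O(e^m)$. It suffices to show $\sum_me^mf_m<\infty$, where $f_m$ is the probability that an unsafe pair survives audit $m$.

If $k\ge2$, the audit always discards a set of the form $\hat\Phi_{n_k}(F)$. By (3), $f_m\le Ce^{-\kappa bm}$, which suffices because $b\to\infty$. If $k=1$, then $b=m$ and $f_m\le Ce^{-\kappa m^2}+\mathbb P_p(Q_m)$, so (10) applies.

*4) Exposure on the upper rungs.* Fix an unsafe pair $y$. Because samples are reused, $N_y(t)$ is at most the largest number of samples of $y$ requested by round $t$. Rung $j\ge2$ makes a request only if $y\notin F_{j-1}$, and the definition of $n_j$ gives $n_j\le2b\,e^{n_{j-1}/b}$. There are two cases.

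- If $j=2$ in step 4, then $Q_b$ has occurred. All such requests are bounded by $\sum_b2be^b\mathbf 1_{Q_b}$, which is integrable by (10).
- Otherwise $F_{j-1}$ is a value of $\hat\Phi_{n_{j-1}}$, so $n_{j-1}\le\sigma$ by (3). Except in the finitely many audits with $b<2/\kappa$, the request is at most $2\sigma e^{\kappa\sigma/2}$. This is integrable by (3).

The upper rungs thus contribute $O(1)$ to the expected exposure, uniformly in $t$.

Audits started by round $t$ have $b\le b_t:=\lceil\ell_k(t)\rceil$. Their pilots request at most $\lceil\sqrt{b_t}\,\rceil$ samples. Step 3 and the first rung of step 5 request at most $5b_t^2$. Hence $\mathbb E_p[E_t]=O(\ell_k(t)^2)$.

*5) Stability of the plan.* Suppose now that $c=c_k(p,\mathcal K(p))<\infty$. In this step, plans are on $V=U_1$ and validity refers to $\hat K=\mathcal K(p)$.

Increasing an allocation preserves protection. By rounding up a nearly optimal allocation, we see that the first plan $(\omega^*,W^*)$ valid for $p$ exists and has $|\omega^*|\le c+\xi(|\mathcal X|+1)$. Only finitely many plans precede it.

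We claim that there is $r'\in(0,r(p)]$ such that every $\tilde p$ within $r'$ of $p$ satisfies:

(A) $\mathcal K(\tilde p)\subseteq\mathcal K(p)$;

(B) no plan preceding $(\omega^*,W^*)$ is valid for $\tilde p$;

(C) if $\tilde p=p$ outside $U_1$, then $\omega^*+\xi$ protects $W^*$ in $\tilde p$.

Property (A) follows from the definition of a target.

For (B), consider a plan that is invalid for $p$. If $\Phi_p^{k-1}(\mathcal X\setminus W)$ meets $\mathcal K(p)$, this persists near $p$ by Lemma 1. Otherwise some $p'$ satisfying (4) makes a pair of $W$ unsafe. Mix a little of the uniform law into its rows on $U_1$. Both properties are preserved, by convexity of KL and Lemma 1(b), and these rows now have full support. The sum in (4) is then continuous in the first arguments of the divergences. So for $\tilde p$ near $p$, the kernel equal to $p'$ on $U_1$ and to $\tilde p$ elsewhere satisfies (4) relative to $\tilde p$. By Lemma 1(b) it still makes a pair of $W$ unsafe.

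Suppose (C) fails arbitrarily close to $p$. Then there are kernels $\tilde p^{(i)}\to p$ and $\bar p^{(i)}$, all equal to $p$ outside $U_1$, such that $\bar p^{(i)}$ makes a pair of $W^*$ unsafe and

$$\sum_{y\in U_1}(\omega_y^*+\xi)\,\mathrm{KL}(\tilde p_y^{(i)}\|\bar p_y^{(i)})<1 .$$

Pass to a subsequence with $\bar p^{(i)}\to\bar p$. Joint lower semicontinuity of KL gives $\sum_y(\omega^*_y+\xi)\mathrm{KL}(p_y\|\bar p_y)\le1$. Hence $\sum_y\omega^*_y\mathrm{KL}(p_y\|\bar p_y)<1$. The function $\mathrm{KL}(p_y\|\cdot)$ is continuous where it is finite, so $\bar p^{(i)}$ satisfies (4) with $\omega^*$ for large $i$. This contradicts the fact that $\omega^*$ protects $W^*$ in $p$.

*6) Exposure on the bottom rung.* Let $\tau$ be the last $n$ at which $\mathcal P_n$ misses $p$ or contains a kernel farther than $r'$ from $p$, or $0$ if there is none. By Hoeffding's inequality, $\mathbb P_p(\tau\ge n)\le Ce^{-\sqrt n/2}$. Therefore

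$$b^*=\max\{(\tau+1)^2,\ (\tau+1)/\xi,\ |\omega^*|\}$$

has finite moments of all orders.

Consider an audit with $b\ge b^*$. All its sample sizes exceed $\tau$, and $\hat\Phi_n=\Phi_p$ for $n>\tau$. Step 1 gives $V=U_1$ and, by (A), $\hat K=\mathcal K(p)$. Step 2 selects $(\omega^*,W^*)$, by (B). The test passes by (C), using the true rows outside $U_1$. Step 4 finds $F_k=\Phi_p^{k-1}(\mathcal X\setminus W^*)$, which is disjoint from $\hat K$. So step 5 is not reached.

Thus, up to round $t$, step 3 and the first rung of step 5 request at most

$$5(b^*)^2+(\omega_y^*+\xi)\big(b_t+\sqrt{b_t}\big)+1$$

samples of an unsafe pair $y$. Adding the pilots and the upper rungs, and summing over $y\in U_1$, we obtain

$$\limsup_{t\to\infty}\frac{\mathbb E_p[E_t]}{\ell_k(t)}\le|\omega^*|+\xi|\mathcal X|\le c+\xi(2|\mathcal X|+1).$$

*7) The factor $1-\alpha$.* Choose $\xi\le\zeta/(2|\mathcal X|+1)$ and put $\alpha'=\min\{\alpha,\zeta\}$. With probability $\alpha-\alpha'$, discard every pair in the first round and never sample. Otherwise run Algorithm 2 with $\alpha'$ in place of $\alpha$. This learner is prompt, and it loses a pair of $\mathcal K(p)$ with probability at most $\alpha$. Its expected exposure is that of Algorithm 2 multiplied by $1-\alpha+\alpha'\le1-\alpha+\zeta$. ∎

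## References

[1] A. Castellano, H. Min, J. A. Bazerque, and E. Mallada, "Learning to act safely with limited exposure and almost sure certainty," arXiv:2105.08748, 2021.

[2] A. Castellano, J. Bazerque, and E. Mallada, "Learning to be safe, in finite time," arXiv:2010.00417, 2020.

[3] A. Castellano, H. Min, J. Bazerque, and E. Mallada, "Reinforcement learning with almost sure constraints," arXiv:2112.05198, 2021.

[4] C. Lu and H. Yi, "Learning chance-constrained MDPs with Bellman distributional certificates," arXiv:2609.30856, 2026.

[5] Q. Zuo, F. E. Stradi, L. Xue, and S. Vakili, "Instance-dependent regret for CMDPs with step-wise constraints," arXiv:2610.02520, 2026.

[6] T. Chen, A. Gangrade, and V. Saligrama, "Strategies for safe multi-armed bandits with logarithmic regret and risk," in *ICML*, 2022.

[7] Y. Gao, K. H. Johansson, and L. Xie, "Computing probabilistic controlled invariant sets," arXiv:1905.04117, 2019.

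[8] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, vol. 6, 1985.

[9] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM Journal on Control and Optimization*, vol. 35, 1997.

[10] T. Lattimore and R. Munos, "Bounded regret for finite-armed structured bandits," in *NeurIPS*, 2014.

[11] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Annals of Mathematical Statistics*, vol. 41, 1970.

[12] T. Lattimore and C. Szepesvári, "The end of optimism? An asymptotic analysis of finite-armed linear bandits," in *AISTATS*, 2017.

[13] A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna, "Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons," in *COLT*, 2017.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
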